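# The Minimum Energy of Federated Learning with a UAV Server

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we determine the energy needed for federated learning (FL) when the server is an unmanned aerial vehicle (UAV). The minimum is taken over all trajectories, participation rules, processed data volumes and first-order learning algorithms. For smooth, strongly convex losses with a large condition number $\kappa$ and a small target error $\epsilon$, it is $\Theta(\Lambda\sqrt\kappa\ln(1/\epsilon))$ on every user layout, where $\Lambda$ is an explicit function of the positions, data sizes and energy prices. The constants depend only on the path-loss exponent, provided that no user holds most of the data and that one transmission across the field costs no more than a flight across it. Without the latter condition, the gap is polylogarithmic in the ratio of these two costs. For $K$ users on a dense grid in free space, the distance-dependent part of $\Lambda$ is, up to constants, the geometric mean of the two costs, and it does not grow with $K$. In contrast, the corresponding energy grows as $K^{1/3}$ for the best schedule fixed in advance and as $K^{1/2}$ for the best parked server.

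**Index Terms**—Federated learning, UAV trajectory, energy complexity, lower bounds, variance reduction.

## I. Introduction

FL trains a common model on data that stay with their owners, at the price of many transmissions. A UAV server can shorten these transmissions by approaching the users, but flight also consumes energy. The basic design question is therefore how little energy suffices to reach a given accuracy, and how it should be divided among flight, radio and computation.

Fu and Ku [1] pose this question as a joint design of trajectory, participation, power and data volume. They fix local stochastic gradient descent as the learning rule, constrain an upper bound on its error, and apply successive convex approximation. Related designs address UAV scheduling and routing [2], [3], server placement [4] and client sampling [5]. Such designs tune one algorithm, so they cannot tell how far their energy lies above the minimum.

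Lower bounds over whole classes of algorithms are known for other costs. The results of [6]–[8] count gradient evaluations at a uniform price, and [9] allows a fixed price per component for Lipschitz losses. Communication rounds are treated in [10], [11]. In [12], [13] the model moves between users, but along a given Markov chain. None of these covers a server that pays to move and thereby changes the price of every later transmission.

This paper solves the joint design problem with the learning algorithm left free. Theorem 1 gives the minimum energy on every layout, with unequal data sizes, channel gains and processors. The converse holds for adaptive randomized protocols with arbitrary messages and arbitrary local training. The matching design flies sorties at several time scales and samples users along them. Theorem 4 shows that fixing both trajectory and participation in advance, as in [1], can lose a polynomial factor whatever learning rule is used.

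Several ingredients come from earlier work. The design uses nested reference points [14], negative momentum [6], a separate averaged point for each user [7], optimistic updates [15], [16] and square-root sampling rates [17]. The converse uses Nesterov's chain [18], split among machines as in [10], [11] and hidden by rotation and flattening as in [8]. Our main additions are momentum weights matched to each user's flight and radio time scales, an unbiased way to reuse one sortie over many updates, and chains with unequal links that no position of the server can serve cheaply.

## II. System Model and Problem Formulation

### A. System Model

A UAV at a fixed altitude, with horizontal position $\mathbf q$, serves $K$ ground users (UEs) at $\mathbf g_1,\dots,\mathbf g_K\in\mathbb R^2$. Its starting point is free. Let $R>0$ be the largest distance between two UEs.

UE $k$ stores $D_k\ge1$ data blocks, where a block is a sample or a fixed batch of samples. We write $D=\sum_kD_k$ and $p_k=D_k/D$. The owner of block $i$ is $k(i)$.

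### B. FL Model

Block $i$ has a loss $f_i:\mathbb R^n\to\mathbb R$. The global loss $f=\frac1D\sum_if_i$ has minimizer $\mathbf w^*$ and minimum $f^*$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu\ge8$.

**Assumption 2.** Every UE satisfies $1/\kappa\le p_k\le1/2$.

A *protocol* performs finitely many flights and *exchanges*, after which the UAV outputs a model $\hat{\mathbf w}$. In an exchange, the UAV hovers and sends a message to one UE. That UE performs any finite number of *evaluations* $(f_i(\mathbf w),\nabla f_i(\mathbf w))$ on its own blocks, at points of its choice, and replies.

Evaluations are the only access to the losses. The UAV chooses the flights and exchanges. Every decision and message may be any measurable function of the party's history and of a shared random seed. In particular, iterates need not lie in the span of past gradients.

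This model also covers broadcasts and training between exchanges. The UAV can repeat its broadcasts at the next exchange with a UE, and the UE can postpone its computation until then. Our own design sends only one model vector in each direction per exchange.

### C. Energy Consumption Model

The total energy $E^{tot}$ has three parts:

- Flight costs $e_{\rm f}>0$ per unit length.
- An exchange with UE $k$ costs $e_k+\gamma_k\|\mathbf q-\mathbf g_k\|^\alpha$, where $e_k\ge0$, $\gamma_k>0$, and $\alpha>1$ is the path-loss exponent.
- An evaluation at UE $k$ costs $\psi_k>0$, which may be arbitrarily small.

One pass over all data thus takes computation energy $E^{pass}=\sum_k\psi_kD_k$.

**Remark 1.** In the notation of [1], a successful upload needs some fixed signal-to-interference-plus-noise ratio $s_0$. It therefore costs at least $\gamma(\|\mathbf q-\mathbf g_k\|^2+H^2)$, where $\gamma=t^{cm}s_0\sigma_z^2(4\pi f_c/c)^2$, with equality for a UE transmitting alone. Fewer than $1+1/s_0$ UEs can share a slot, because each needs more than a fraction $s_0/(1+s_0)$ of the received signal power. Up to factors depending only on radio and hardware parameters, the prices of [1] are thus the case $\alpha=2$, with altitude and hovering included in $e_k$. We omit its power caps, deadline, endpoints and participation quotas. Imposing them cannot weaken the converse.

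### D. Problem Formulation

A protocol is *$\epsilon$-accurate* if

$$\mathbb E[f(\hat{\mathbf w})-f^*]\le\epsilon\,(f(\mathbf 0)-f^*)$$

for every dimension $n$ and all losses satisfying Assumption 1. With the layout, data sizes, prices, $\mu$ and $L$ fixed and known, the problem is

$$\textbf{(P1)}\qquad E^*(\epsilon)=\inf_{\epsilon\text{-accurate protocols}}\ \sup_{n,\,f_1,\dots,f_D}\mathbb E[E^{tot}].$$

From now on, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

## III. Minimum Energy Analysis

### A. Main Result

Let $\chi_k(r)=\min\{\gamma_kr^{\alpha-1},e_{\rm f}\}$. This is the lower of the radio and flight prices, per unit length, of bridging a distance $r$. For a vector $\mathbf d\in[0,\infty)^K$ of distances, define

$$\Psi(\mathbf d)=\int_0^\infty\inf_{m>0}\Big[\frac{e_{\rm f}}m+\sum_{k:\,d_k>r}\chi_k(r)\min\{\sqrt{p_k},\,mp_k\}\Big]\,dr.\tag{1}$$

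The variable $m$ will be the number of model updates between two trips to distance $r$. Set

$$\Phi=\min_{\mathbf o\in\mathbb R^2}\Psi\big((\|\mathbf g_k-\mathbf o\|)_k\big),\qquad \Lambda=\Phi+\sum_ke_k\sqrt{p_k}+\frac{E^{pass}}{\sqrt D}.\tag{2}$$

Finally, let

$$E^{fly}=e_{\rm f}R,\qquad E^{cm}=\max_k\gamma_kR^\alpha,\qquad \Gamma=\max\{1,E^{cm}/E^{fly}\}.$$

**Theorem 1.** There is an absolute constant $C_0\ge1$ such that, under Assumptions 1 and 2 and for $\epsilon\le(D\kappa)^{-C_0}$,

$$c\,\Lambda\sqrt\kappa\ \le\ \frac{E^*(\epsilon)}{\ln(1/\epsilon)}\ \le\ C\Big[(1+\ln\Gamma)^{3/2}\Lambda\sqrt\kappa+E^{pass}\Big].\tag{3}$$

In particular, if $E^{cm}\le E^{fly}$ and $\kappa\ge D$, then

$$E^*(\epsilon)=\Theta\big(\Lambda\sqrt\kappa\,\ln(1/\epsilon)\big),$$

with constants that depend only on $\alpha$.

*Proof.* The two bounds are Theorems 2 and 3 below. If $\kappa\ge D$, then $E^{pass}\le\Lambda\sqrt\kappa$. ∎

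**Remark 2.** With the simulation parameters of [1] and an 8 Mb model, $E^{cm}$ is below $0.03$ J. This is far less than the energy of crossing the field, so $\Gamma=1$.

**Remark 3.** Bounding the minimum in (1) by $mp_k$ shows that the integrand is at most $2(e_{\rm f}\max_k\gamma_kr^{\alpha-1})^{1/2}$. Taking $\mathbf o=\mathbf g_1$ gives

$$\Phi\le2\sqrt{E^{fly}E^{cm}}\tag{4}$$

for every layout and any number of UEs.

Both halves of Theorem 1 use a discrete form of (1). For $\mathbf d\in[0,R]^K$ and $r\in\{R,R/2,R/4,\dots\}$, define the *shell* $\mathcal K_r=\{k:r/2<d_k\le r\}$. Only nonempty shells are considered. Let $m_r$ be the unique solution of the first equation below, and define $\phi_r$ by the second:

$$\frac{e_{\rm f}}{m_r}=\sum_{k\in\mathcal K_r}\chi_k(r)\min\{\sqrt{p_k},m_rp_k\},\qquad\phi_r=\frac{e_{\rm f}\,r}{m_r}.\tag{5}$$

**Lemma 1.** The function $\Psi$ is continuous and nondecreasing. With $\vee$ denoting the coordinatewise maximum, it satisfies $\Psi(\mathbf d\vee\mathbf d')\le\Psi(\mathbf d)+\Psi(\mathbf d')$, and $\Psi(s\mathbf d)\le s^\alpha\Psi(\mathbf d)$ for $s\ge1$. For $\mathbf d\in[0,R]^K$,

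$$\tfrac12\Psi(\mathbf d)\le\sum_r\phi_r\le4^\alpha\Psi(\mathbf d).\tag{6}$$

*Proof.* The proof is given in Appendix A. ∎

Projecting $\mathbf o$ onto the convex hull of the UEs increases no distance. Hence the minimum in (2) is attained in that hull.

### B. Converse Analysis

For a nonempty set $S$ of blocks, let $a(S)=\sqrt{D/|S|}$. A set of UEs is identified with the set of their blocks. A *word* is a finite sequence $\sigma=(S_1,\dots,S_M)$ of such sets, and its *weight* is

$$|\sigma|=\sum_{l=1}^M\ln\big(1+\beta a(S_l)\big),\qquad\beta=\sqrt{8/\kappa}\le1.$$

A run of a protocol *spells* $\sigma$ if its sequence of evaluated blocks has a subsequence $i_1,\dots,i_M$ with $i_l\in S_l$ for every $l$.

**Lemma 2.** Fix $P$ words of weight at most $Z$, and let $\epsilon\le e^{-6Z}/(P\kappa)$. Every $\epsilon$-accurate protocol with worst-case expected energy $E<\infty$ has a run of energy at most $4E$ that spells all $P$ words.

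*Proof.* The proof is given in Appendix B. ∎

Lemma 2 reduces the converse to a routing question. We apply it to words that alternate between UEs on opposite sides of a suitable line. To spell such a word, the UAV must keep crossing the line or keep transmitting over it.

**Theorem 2.** Under the hypotheses of Theorem 1, $E^*(\epsilon)\ge c\Lambda\sqrt\kappa\ln(1/\epsilon)$.

*Proof.* The proof is given in Appendix C. ∎

## IV. Multi-level Trajectory and Learning Design

The UAV is based at a minimizer $\mathbf o$ of (2) in the convex hull of the UEs. Shells are formed from $d_k=\|\mathbf g_k-\mathbf o\|$. Define

$$\lambda=\frac{\alpha-1}{2(\alpha+1)},\qquad u_0=\Gamma^{1/(\alpha-1)},\qquad b(u)=\min\{u,1,u_0/u\}^\lambda.$$

Then $0<\lambda<1/2$. Summing two geometric series gives, for every $x>0$,

$$\sum_{j\in\mathbb Z}b(2^jx)\le B\triangleq\frac2{1-2^{-\lambda}}+1+\log_2u_0\le C(1+\ln\Gamma).\tag{7}$$

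### A. Trajectory and Power Control

A *sortie of level $j$* treats each shell $\mathcal K_r$ as follows, where $u=2^j/m_r$.

- If $u\le1$, the route for the shell is the single point $\mathbf o$.
- If $u>1$, then $ub(u)^2\ge1$. The UAV sweeps the square of side $2r$ centered at $\mathbf o$ along parallel lines spaced $r/(ub(u)^2)$ apart, and returns to $\mathbf o$.

A participating UE is served either from the nearest point of its shell's route or by a detour from that point to the UE and back, whichever is cheaper. UEs located at $\mathbf o$ are served there. When $\Gamma=1$, no detour is taken, so the whole trajectory is known in advance.

### B. Participation and Data Volume Control

For $k\in\mathcal K_r$ and $j\ge0$, set

$$\omega_{kj}=b(2^j)+b(2^j\sqrt{p_k})+b(2^j/\sqrt D)+b(2^j/m_r),\qquad \pi_{kj}=\min\Big\{1,\frac{4^j}{D\omega_{kj}}\Big\}.\tag{8}$$

The last term of $\omega_{kj}$ is omitted if $d_k=0$. We have $\omega_{k0}\ge1$ and $\sum_j\omega_{kj}\le W\triangleq4B$.

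A *sample of level $j$* contains each block $i$ independently with probability $\pi_{k(i)j}$. A UE participates only if it owns a sampled block.

### C. Model Update

Let $N=2^J$ be the least power of two with $N-1\ge16\sqrt{W\kappa}$. Set $\tau=\frac14\sqrt{W/\kappa}$ and $\eta=1/(16\tau L)$.

For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{\nu(t)}$. The set

$$\mathcal A(t)=\{s\ge1:s\le t<s+2^{\nu(s)}\}$$

consists of the positive terms of the sequence $t,\,t^-,\,(t^-)^-,\dots$

The UAV keeps a point $\mathbf z_{k,t}$ for each UE. Write $\mathbf y_{i,t}=\nabla f_i(\mathbf z_{k(i),t})$ and $\bar{\mathbf y}_t=\frac1D\sum_i\mathbf y_{i,t}$. A *probe of step $t$* draws a fresh sample $\mathcal S$ of level $j=\nu(t)$ and returns

$$\frac1D\sum_{i\in\mathcal S}\frac{\mathbf y_{i,t}-\mathbf y_{i,t^-}}{\pi_{k(i)j}}.\tag{9}$$

It needs two exchanges per participating UE and two evaluations per sampled block.

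An *epoch* starts from points $\mathbf z_{k,0}$. The UAV collects $\mathbf G_0=\bar{\mathbf y}_0$ from all UEs on a sortie of level $J$ and sets $\mathbf v_0=\sum_kp_k\mathbf z_{k,0}$. It then performs the following steps for $t=1,\dots,N-1$.

*1) Local points:* Put $\mathbf x_t=\mathbf v_{t-1}-\eta\mathbf G_{t-1}$ and

$$\mathbf z_{k,t}=\frac{\tau\mathbf x_t+\sum_{j=0}^{\nu(t)}\omega_{kj}\,\mathbf z_{k,t-2^j}}{\tau+\sum_{j=0}^{\nu(t)}\omega_{kj}}.\tag{10}$$

*2) Sortie:* For $t\le t'<t+2^{\nu(t)}$, toss independent coins $\zeta_{t,t'}\in\{0,1\}$ with mean $2^{-\nu(t)}$. Fly one sortie of level $\nu(t)$. On it, collect a probe $\mathbf h_t$ of step $t$, and a further probe $\mathbf h_{t,t'}$ of step $t$ for each coin that equals one. The expected number of probes is two.

*3) Global aggregation:* Put

$$\mathbf G_t=\bar{\mathbf y}_0+\sum_{s\in\mathcal A(t)}\Big[\mathbf h_s+2^{\nu(s)}\zeta_{s,t}(\mathbf h_{s,t}-\mathbf h_s)\Big],\qquad\mathbf v_t=\mathbf v_{t-1}-\eta\mathbf G_t.\tag{11}$$

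The next epoch starts from $\mathbf z_k^+=\frac1{N-1}\sum_{t=1}^{N-1}\mathbf z_{k,t}$.

Reusing $\mathbf h_s$ alone would bias later updates, because the later points depend on it. The coin term in (11) removes this bias at every step and needs no additional sortie.

Define the error measure

$$\delta_i(\mathbf z)=f_i(\mathbf z)-f_i(\mathbf w^*)-\langle\nabla f_i(\mathbf w^*),\mathbf z-\mathbf w^*\rangle,\qquad\Delta\big((\mathbf z_k)_k\big)=\frac1D\sum_i\delta_i(\mathbf z_{k(i)}).$$

**Lemma 3.** For any starting points, $\mathbb E\,\Delta((\mathbf z_k^+)_k)\le\frac12\Delta((\mathbf z_{k,0})_k)$.

*Proof.* The proof is given in Appendix D. ∎

**Theorem 3.** Under the hypotheses of Theorem 1, start from $\mathbf z_{k,0}=\mathbf 0$, run $\lceil\log_2(\kappa/\epsilon)\rceil$ epochs, and output $\sum_kp_k\mathbf z_k^+$. This protocol is $\epsilon$-accurate, and its expected energy meets the upper bound in (3).

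*Proof.* The proof is given in Appendix E. ∎

## V. Comparison with Baseline Schemes

We compare the optimum with two restricted classes. A protocol is *parked* if the UAV never moves. It is *planned* if its trajectory, its exchanges and the number of evaluations in each exchange are fixed in advance, independently of the seed, the losses and $n$. The learning rule is unrestricted in both classes.

**Theorem 4.** Let $K\ge C$ identical UEs form a $\sqrt K\times\sqrt K$ square grid, with $D_k=1$ and $\bar e=e_k+\psi_k$. Suppose that $E^{cm}\le E^{fly}\le KE^{cm}$ and that the hypotheses of Theorem 1 hold. Up to factors depending only on $\alpha$, the minimum energy in each class is $\sqrt\kappa\ln(1/\epsilon)$ times the entry below.

| Class | Energy coefficient |
|---|---|
| Parked and planned | $K\bar e+KE^{cm}$ |
| Parked | $\sqrt K\,\bar e+\sqrt K\,E^{cm}$ |
| Planned | $K\bar e+E^{fly}\,(KE^{cm}/E^{fly})^{1/(\alpha+1)}$ |
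| Unrestricted | $\sqrt K\,\bar e+\sqrt{E^{fly}E^{cm}}$ |

*Proof.* The proof is given in Appendix F. ∎

Mobility alone and random participation alone both leave a distance-dependent energy that grows polynomially in $K$. Together they remove this growth. Since $\Gamma=1$ here, the optimum is attained with a fixed trajectory, and only the participation needs to be random.

## VI. Conclusion

This paper determined the minimum energy of UAV-assisted FL for ill-conditioned, strongly convex problems at high accuracy. Up to constants, the joint choice of trajectory, participation, power, data volume and learning rule reduces to choosing one base point and solving the scalar equation (5) for each distance scale. The bounds are worst-case over the model dimension, and we have not optimized their constants. When transmission across the field is much more expensive than flight, a factor $(1+\ln\Gamma)^{3/2}$ remains between the bounds, and we do not know whether it can be removed.

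## Appendix A: Proof of Lemma 1

Monotonicity is clear. The integrand of (1) is at most $2e_{\rm f}$, by the choice $m=1$. Changing $d_k$ affects it only between the old and new values of $d_k$, so $\Psi$ is continuous.

For the bound on $\mathbf d\vee\mathbf d'$, take any values $m,m'$ for the two separate integrands and use $\min\{m,m'\}$ in the joint one. The scaling bound follows from a change of variable and $\chi_k(sr)\le s^{\alpha-1}\chi_k(r)$.

Let $H_r(m)=\sum_{k\in\mathcal K_r}\chi_k(r)\min\{\sqrt{p_k},mp_k\}$. Since $H_r$ is nondecreasing, (5) gives

$$\frac{e_{\rm f}}{m_r}\le\inf_{m>0}\Big[\frac{e_{\rm f}}m+H_r(m)\Big]\le\frac{2e_{\rm f}}{m_r}.$$

If the entries of $\mathbf d$ outside $\mathcal K_r$ are set to zero, the value of $\Psi$ is therefore at most $2\phi_r$. The bound on coordinatewise maxima then gives the left inequality of (6).

On the interval $(r/4,r/2)$, the integrand for $\mathbf d$ is at least $4^{1-\alpha}e_{\rm f}/m_r$. This interval contributes at least $4^{-\alpha}\phi_r$. The intervals are disjoint for different shells, which gives the right inequality. ∎

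## Appendix B: Proof of Lemma 2

*1) Quadratic losses:* Let $M^*$ be the total number of letters in the $P$ words. Assign to the letters the columns of a uniformly random $n\times M^*$ matrix with orthonormal columns. The dimension $n$ is chosen last.

Consider one word $(S_1,\dots,S_M)$, with columns $\mathbf u_1,\dots,\mathbf u_M$. Put $a_l=a(S_l)$, $a_{M+1}=0$ and $A_l=a_l+a_{l+1}$. Define

$$x_l=\langle\mathbf u_l,\mathbf w\rangle,\qquad v_l=\frac{x_l}{\sqrt{A_l}},\qquad v_0=1,\qquad\ell_l(\mathbf w)=\sqrt{a_l}\,(v_l-v_{l-1}).$$

With the word index suppressed, let

$$f_i^0(\mathbf w)=\mu\|\mathbf w\|^2+\frac L8\sum_{\text{words}}\ \sum_{l:\,i\in S_l}\ell_l(\mathbf w)^2.\tag{B.1}$$

For each word, the quadratic part of $\sum_l\ell_l^2$ is at most $2\sum_lA_lv_l^2=2\sum_lx_l^2$. Hence the Hessian of (B.1) has eigenvalues in $[2\mu,2\mu+L/2]\subset[2\mu,3L/4]$. This remains true if any of the terms $\ell_l^2$ are deleted.

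Since $|S_l|/D=a_l^{-2}$, the average loss is

$$f^0(\mathbf w)=\mu\|\mathbf w\|^2+\frac L8\sum_{\text{words}}\sum_l\frac{(v_l-v_{l-1})^2}{a_l}.$$

At its minimizer, put $I_l=(v_{l-1}-v_l)/a_l$ and $I_{M+1}=0$. Stationarity and the definition of $I_l$ give

$$I_l=I_{l+1}+\beta^2A_lv_l,\qquad v_{l-1}=v_l+a_lI_l\qquad(1\le l\le M).$$

By backward induction, all $v_l$ and $I_l$ with $l\le M$ are positive multiples of $v_M$. They are positive because $v_0=1$. For $Y_l=v_l+I_{l+1}/\beta$, we obtain

$$Y_{l-1}\le(1+\beta a_l)(v_l+I_l/\beta)\le(1+\beta a_l)(1+\beta A_l)Y_l.$$

Since $1+\beta A_l\le(1+\beta a_l)(1+\beta a_{l+1})$, it follows that $1\le Y_0\le e^{3Z}v_M$. As $A_M\ge1$, the minimizer of $f^0$ satisfies

$$x_M\ge e^{-3Z}\quad\text{for every word.}\tag{B.2}$$

*2) Flattening:* Let $\rho(\mathbf w)=\sqrt{1+\|\mathbf w\|^2}$ and $\delta>0$. Obtain $f_i$ from (B.1) by replacing each $\ell_l^2$ with $(|\ell_l|-2\delta\rho)_+^2$. In this step, constants in $O(\cdot)$ may depend on the words, $D$, $\mu$ and $L$, but not on $n$, $\mathbf w$ or the columns.

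We have $|\ell_l|=O(\rho)$, $\|\nabla\ell_l\|\le\sqrt2$, $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le1/\rho$. Each new term has a locally Lipschitz gradient. Almost everywhere, its Hessian is either zero or

$$2(\pm\nabla\ell_l-2\delta\nabla\rho)^{\otimes2}-4\delta(|\ell_l|-2\delta\rho)\nabla^2\rho=2(\nabla\ell_l)^{\otimes2}+O(\delta)$$

in operator norm. Thus the $f_i$ satisfy Assumption 1 for small $\delta$. Moreover,

$$f^0-O(\delta\rho^2)\le f\le f^0,\qquad f(\mathbf w)\ge\mu\|\mathbf w\|^2,\qquad f(\mathbf 0)\le PL/8.$$

We claim that, for small $\delta$ independent of $n$,

$$|x_M|<\delta\rho(\mathbf w)\ \text{for some word}\quad\Longrightarrow\quad f(\mathbf w)-f^*\ge\tfrac\mu2e^{-6Z}.\tag{B.3}$$

This is clear if $f(\mathbf w)-f^*\ge\mu$. Otherwise $\|\mathbf w\|^2\le1+P\kappa/8$. Then (B.2) and the $2\mu$-strong convexity of $f^0$ give

$$f(\mathbf w)-f^*\ge f^0(\mathbf w)-\min f^0-O(\delta)\ge\mu e^{-6Z}-O(\delta).$$

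This proves the claim. Fix such a $\delta$.

*3) Hidden columns:* A run of energy at most $4E$ makes at most $t^*=\lfloor4E/\min_k\psi_k\rfloor$ evaluations. Simulate the protocol with the following modified answers, stopping if it requests more than $t^*$ evaluations.

Keep a counter $l^*$ for each word, initially zero. When block $i$ is evaluated, increase by one every counter with $l^*<M$ and $i\in S_{l^*+1}$. Then answer using $\mu\|\mathbf w\|^2$ and only those terms of $f_i$ with $l\le l^*$. The protocol may act arbitrarily on answers for which it is undefined.

Call the columns with $l\le l^*$ *revealed*. The simulated history, including the choice of the next columns to reveal, depends only on the seed and on the columns already revealed. Given these, each unrevealed column $\mathbf u$ is uniform on the unit sphere of their orthogonal complement. For the next evaluation point or the output $\mathbf w$, Chebyshev's inequality gives

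$$\Pr\big(|\langle\mathbf u,\mathbf w\rangle|\ge\delta\rho(\mathbf w)\big)\le\frac1{\delta^2(n-M^*)}.$$

There are at most $(t^*+1)M^*$ such events. Choose $n$ so large that none occurs with probability at least $3/4$.

Suppose that none occurs, and consider an evaluation of block $i$ with counter value $l^*$ beforehand. For $l\ge l^*+2$, we have $|\ell_l|\le|x_l|+|x_{l-1}|<2\delta\rho$, so term $l$ vanishes near the evaluation point. Term $l^*+1$ belongs to $f_i$ exactly when the counter increases. The simulated answers are therefore the true ones, and the simulated and true runs agree until the simulation stops.

*4) Completion:* By Markov's inequality, the true run uses energy above $4E$ with probability at most $1/4$. Its error is at least $\frac\mu2e^{-6Z}$ with probability at most $\epsilon P\kappa e^{6Z}/4\le1/4$.

Some run avoids both of these events and those of step 3. By (B.3), the last column of every word has been revealed in that run. Hence it spells every word. ∎

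## Appendix C: Proof of Theorem 2

*1) A balanced line:* Let $\xi_k$ be the first coordinate of $\mathbf g_k$. By continuity, some $o_1\in[\min_k\xi_k,\max_k\xi_k]$ satisfies

$$\Psi\big(((\xi_k-o_1)_+)_k\big)=\Psi\big(((o_1-\xi_k)_+)_k\big).$$

Call this value $\Psi_1$, and define $o_2$ and $\Psi_2$ likewise for the second coordinate. The distance from $(o_1,o_2)$ to a UE is at most $\sqrt2$ times the largest of its four one-sided offsets. Lemma 1 gives $\Phi\le2^{\alpha/2+1}(\Psi_1+\Psi_2)$.

After exchanging axes and translating, we may assume that $\Psi_1\ge c\Phi$ and $o_1=0$. Form *right shells* from $d_k=(\xi_k)_+$ and *left shells* from $d_k=(-\xi_k)_+$. By (6),

$$\sum_r\phi_r\ge c\Phi\quad\text{on each side.}\tag{C.1}$$

*2) Groups:* For $S\subset\mathcal K_r$, let $\chi(S)=\min_{k\in S}\chi_k(r)$. We show that each shell contains disjoint groups $S$ of UEs with

$$a(S)\le2m_r,\qquad\sum_S\frac{r\chi(S)}{a(S)}\ge\frac{\phi_r}2.\tag{C.2}$$

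Let $\theta=1/(4m_r^2)$. Each UE with $p_k\ge\theta$ forms its own group. Call the other UEs light, and sort them by decreasing $\chi_k(r)$. Cut this list into consecutive groups with data share in $[\theta,2\theta)$, leaving a remainder with share below $\theta$. The first part of (C.2) holds by construction.

In the first piece of the list, $\chi_k(r)\le e_{\rm f}$. In each later piece, including the remainder, $\chi_k(r)\le\chi(S)$ for the preceding group $S$. Therefore

$$m_r\sum_{k\text{ light}}\chi_k(r)p_k\le2m_r\theta\Big(e_{\rm f}+\sum_{S\text{ light}}\chi(S)\Big)\le\frac{e_{\rm f}}{2m_r}+\sum_{S\text{ light}}\frac{\chi(S)}{a(S)}.$$

Every other UE contributes at most $\chi_k(r)\sqrt{p_k}=\chi(\{k\})/a(\{k\})$ to the sum in (5). Substituting both bounds into (5) proves the second part of (C.2).

*3) Words:* Since $p_k\le1/2$, the UEs can be split into sets $\mathcal U$ and $\mathcal V$, each with data share at least $1/4$. Define the *bracket* $[S]=(S,\mathcal U,\mathcal V)$. Its weight is at most $5\beta a(S)$.

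When a run spells consecutive brackets, their first letters are matched in different exchanges. Indeed, two different UEs make evaluations between these matches.

Put $T=\ln(1/\epsilon)/(120\beta)$. With powers denoting repetition, take the following words:

1. For each block $i$, the word $(\{i\})^{\lceil T/\sqrt D\rceil}$.
2. For each UE $k$, the word $[\{k\}]^{\lceil T\sqrt{p_k}\rceil}$.
3. For each right group $S$ and left group $S'$, with $a=a(S)$, $a'=a(S')$ and $a^*=\max\{a,a'\}$, the word

$$\Big([S]^{\lfloor a^*/a\rfloor}\,[S']^{\lfloor a^*/a'\rfloor}\Big)^{\lceil T/a^*\rceil}.\tag{C.3}$$

There are at most $3D^2$ words. Assumption 2 gives $\beta a(S)\le\sqrt8$ for every nonempty set of UEs. Hence all weights are at most

$$Z=10\beta T+29+\ln(1+\sqrt D).$$

We have $e^{-6Z}=\epsilon^{1/2}e^{-174}(1+\sqrt D)^{-6}$. Lemma 2 thus applies when $\epsilon\le(D\kappa)^{-C_0}$ and $C_0$ is a large absolute constant.

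Given an $\epsilon$-accurate protocol with worst-case expected energy $E<\infty$, fix a run of energy at most $4E$ that spells all these words. By the first two families, its computation and fixed exchange costs total at least

$$T\Big(\frac{E^{pass}}{\sqrt D}+\sum_ke_k\sqrt{p_k}\Big).\tag{C.4}$$

*4) Flight or long-range transmission:* Let $\xi$ be the first coordinate of the UAV, and consider a right shell $\mathcal K_r$. An exchange with $k\in\mathcal K_r$ is *remote* if $\xi\le r/4$. Its distance-dependent energy is at least $4^{-\alpha}r\chi_k(r)$.

Let $F_r$ be the length flown in the strip $r/8<\xi<r/4$, divided by $r/8$. For a group $S\subset\mathcal K_r$, let $X(S)$ be $F_r$ plus the number of remote exchanges with UEs of $S$. Use the mirrored definitions on the left.

Consider one period of (C.3), and the exchanges that match the first letters of its brackets. There are three possibilities.

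- All those for $S$ are remote. They add $a\lfloor a^*/a\rfloor\ge a^*/2$ to $aX(S)$.
- All those for $S'$ are remote. They add at least $a^*/2$ to $a'X(S')$.
- One exchange on each side is not remote. Between these two, the UAV crosses both strips, which adds at least $a+a'$ to $aX(S)+a'X(S')$.

Different periods use disjoint exchanges and flights. Summing over the periods gives

$$aX(S)+a'X(S')\ge T/2$$

for every pair $S,S'$. Consequently, on at least one side, *every* group satisfies $X(S)\ge T/(4a(S))$.

Fix that side and one of its shells. If $F_r\ge T/(16m_r)$, the flight energy in its strip is at least $T\phi_r/128$. Otherwise, (C.2) gives $F_r<T/(8a(S))$ for each group of the shell. Each group then has at least $T/(8a(S))$ remote exchanges. By (C.2), their total distance-dependent energy is at least $4^{-\alpha}T\phi_r/16$.

Different shells have disjoint strips and disjoint UEs, so these energies add. By (C.1), they total at least $cT\Phi$. Adding (C.4) gives $4E\ge cT\Lambda$, which proves the theorem. ∎

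## Appendix D: Proof of Lemma 3

Write $\Delta_t=\Delta((\mathbf z_{k,t})_k)$. All sums over $t$ run from $1$ to $N-1$. Define

$$Q=\sum_t\frac1D\sum_i\sum_{j=0}^{\nu(t)}\omega_{k(i)j}\|\mathbf y_{i,t}-\mathbf y_{i,t-2^j}\|^2.$$

*1) The estimator:* Let $j=\nu(s)$. Given the points that it uses, a probe of step $s$ has mean $\mathbf m_s=\bar{\mathbf y}_s-\bar{\mathbf y}_{s^-}$ and variance

$$V_s=\frac1{D^2}\sum_i\Big(\frac1{\pi_{k(i)j}}-1\Big)\|\mathbf y_{i,s}-\mathbf y_{i,s^-}\|^2\le\frac{4^{-j}}D\sum_i\omega_{k(i)j}\|\mathbf y_{i,s}-\mathbf y_{i,s^-}\|^2.$$

Hence $\sum_s4^{\nu(s)}V_s\le Q$.

For the analysis, draw the sample of every $\mathbf h_{s,t}$, whether or not its coin equals one. Let $\mathcal F_t$ be generated by the samples of the $\mathbf h_s$ with $s\le t$, together with the coins $\zeta_{s,t'}$ and the samples of the $\mathbf h_{s,t'}$ with $t'<t$.

The points $\mathbf x_s$ and $\mathbf z_{k,s}$ with $s\le t$ are $\mathcal F_t$-measurable. The coins and samples with second index $t$ are independent of $\mathcal F_t$. Given $\mathcal F_t$, the summands in (11) are therefore independent. Summand $s$ differs from $\mathbf m_s$ by

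$$(1-2^j\zeta_{s,t})(\mathbf h_s-\mathbf m_s)+2^j\zeta_{s,t}(\mathbf h_{s,t}-\mathbf m_s).$$

This difference has conditional mean zero. Its unconditional second moment is $(2^j-1)\mathbb EV_s+2^j\mathbb EV_s$.

The means $\mathbf m_s$ telescope over $\mathcal A(t)$, and each $s$ lies in $\mathcal A(t)$ for $2^{\nu(s)}$ values of $t$. Thus

$$\mathbb E[\mathbf G_t\mid\mathcal F_t]=\bar{\mathbf y}_t,\qquad\sum_t\mathbb E\|\mathbf G_t-\bar{\mathbf y}_t\|^2\le2\,\mathbb EQ.\tag{D.1}$$

Since $\omega_{k0}\ge1$, Jensen's inequality gives $\sum_t\|\bar{\mathbf y}_t-\bar{\mathbf y}_{t-1}\|^2\le Q$. Together with $\mathbf G_0=\bar{\mathbf y}_0$, this yields

$$\sum_t\mathbb E\|\mathbf G_t-\mathbf G_{t-1}\|^2\le3(2+1+2)\,\mathbb EQ=15\,\mathbb EQ.\tag{D.2}$$

*2) The global sequence:* Expanding the square in $\|\mathbf v_t-\mathbf w^*\|^2$ and using $\mathbf x_t=\mathbf v_{t-1}-\eta\mathbf G_{t-1}$ gives

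$$2\eta\langle\mathbf G_t,\mathbf x_t-\mathbf w^*\rangle\le\|\mathbf v_{t-1}-\mathbf w^*\|^2-\|\mathbf v_t-\mathbf w^*\|^2+\eta^2\|\mathbf G_t-\mathbf G_{t-1}\|^2.$$

Strong convexity and Jensen's inequality give

$$\|\mathbf v_0-\mathbf w^*\|^2\le2\Delta_0/\mu.\tag{D.3}$$

Summing over $t$ and using (D.1)–(D.3), we get

$$\sum_t\mathbb E\langle\bar{\mathbf y}_t,\mathbf x_t-\mathbf w^*\rangle\le\frac{\Delta_0}{\eta\mu}+\frac{15\eta}2\,\mathbb EQ.\tag{D.4}$$

*3) The local sequences:* Each $\delta_i$ is nonnegative, convex and $L$-smooth, with $\delta_i(\mathbf w^*)=0$. We use the standard inequality for convex $L$-smooth functions [18, Thm. 2.1.5]:

$$\langle\nabla\delta_i(\mathbf z),\mathbf z-\mathbf z'\rangle\ge\delta_i(\mathbf z)-\delta_i(\mathbf z')+\frac1{2L}\|\nabla\delta_i(\mathbf z)-\nabla\delta_i(\mathbf z')\|^2.$$

For $k=k(i)$, equation (10) reads

$$\tau(\mathbf x_t-\mathbf w^*)=\tau(\mathbf z_{k,t}-\mathbf w^*)+\sum_{j=0}^{\nu(t)}\omega_{kj}(\mathbf z_{k,t}-\mathbf z_{k,t-2^j}).$$

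Taking the inner product with $\nabla\delta_i(\mathbf z_{k,t})$ gives

$$\tau\langle\nabla\delta_i(\mathbf z_{k,t}),\mathbf x_t-\mathbf w^*\rangle\ge\tau\delta_i(\mathbf z_{k,t})+\sum_{j=0}^{\nu(t)}\omega_{kj}\Big[\delta_i(\mathbf z_{k,t})-\delta_i(\mathbf z_{k,t-2^j})+\frac{\|\mathbf y_{i,t}-\mathbf y_{i,t-2^j}\|^2}{2L}\Big].$$

Sum over $t$. For each $j$, the differences of $\delta_i$ telescope along the multiples of $2^j$ and total at least $-\delta_i(\mathbf z_{k,0})$. Now average over $i$. Since $\nabla f(\mathbf w^*)=\mathbf 0$, the average of $\nabla\delta_i(\mathbf z_{k(i),t})$ is $\bar{\mathbf y}_t$. Therefore

$$\tau\sum_t\Delta_t+\frac Q{2L}\le W\Delta_0+\tau\sum_t\langle\bar{\mathbf y}_t,\mathbf x_t-\mathbf w^*\rangle.$$

Take expectations and insert (D.4). The parameters satisfy $15\tau\eta/2\le1/(2L)$ and $\tau/(\eta\mu)=W$. Hence $\tau\sum_t\mathbb E\Delta_t\le2W\Delta_0$. By convexity,

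$$\mathbb E\,\Delta((\mathbf z_k^+)_k)\le\frac{2W\Delta_0}{\tau(N-1)}=\frac{8\sqrt{W\kappa}}{N-1}\,\Delta_0\le\frac{\Delta_0}2.\qquad∎$$

## Appendix E: Proof of Theorem 3

*1) Accuracy:* Initially $\Delta=f(\mathbf 0)-f^*$. By smoothness and (D.3), the error of the output is at most $\kappa$ times the final value of $\Delta$. Lemma 3 then gives $\epsilon$-accuracy.

*2) One sortie:* Fix a shell $\mathcal K_r$ and a level $j$, and let $u=2^j/m_r$. The route has length at most $Cr\,ub(u)^2$.

An exchange with a UE at distance $s$ from the route costs at most $e_k+2s\chi_k(s)$, including any detour. We claim that

$$s\chi_k(s)\le r\chi_k(r)\min\{1,b(u)^2/u\}.\tag{E.1}$$

Since $s\le r$, only the second term of the minimum needs checking.

- If $u\le1$, then $b(u)^2/u=u^{2\lambda-1}\ge1$.
- If $1<u\le u_0$, then $b(u)=1$ and $s\le r/u$.
- If $u>u_0$, then $s\le(r/u_0)(u_0/u)^{2/(\alpha+1)}$. Also $\gamma_kr^{\alpha-1}\le\Gamma\chi_k(r)=u_0^{\alpha-1}\chi_k(r)$. Hence

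$$s\chi_k(s)\le\gamma_ks^\alpha\le\frac{r\chi_k(r)}{u_0}\Big(\frac{u_0}u\Big)^{2\alpha/(\alpha+1)}=r\chi_k(r)\frac{b(u)^2}u.$$

*3) One epoch:* An epoch has at most $N2^{-j}$ sorties of level $j$, for $0\le j\le J$. UE $k$ takes part in a probe of level $j$ with probability at most

$$\Pi_{kj}=\min\{1,4^jp_k/\omega_{kj}\}.$$

Assumption 2 gives $N^2p_k\ge W$, so $\Pi_{kJ}=1$. Thus every sortie of level $j$, including the initial one, has at most $4\Pi_{kj}$ expected exchanges with UE $k$.

For any $x>0$, splitting the following sum at $2^jx=1$ gives two geometric series:

$$\sum_j2^{-j}\min\Big\{1,\frac{4^jx^2}{b(2^jx)}\Big\}\le Cx.$$

With $x=\sqrt{p_k}$ and $x=1/\sqrt D$, the weights (8) therefore give

$$\sum_j2^{-j}\Pi_{kj}\le C\sqrt{p_k},\qquad\sum_j2^{-j}\pi_{kj}\le\frac C{\sqrt D}.\tag{E.2}$$

The expected computation and fixed exchange costs of an epoch are consequently at most

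$$E^{pass}+CN\Big(\frac{E^{pass}}{\sqrt D}+\sum_ke_k\sqrt{p_k}\Big).$$

By (7) and $b\le1$, the routes for shell $r$ cost at most

$$CN\sum_j2^{-j}e_{\rm f}\,r\,ub(u)^2=CN\phi_r\sum_jb(u)^2\le CNB\phi_r.$$

For $k\in\mathcal K_r$, we have $\omega_{kj}\ge b(u)$, and so $2^{-j}\Pi_{kj}\le m_rp_k\,u/b(u)$. Together with (7) and (E.2), this gives

$$\sum_j2^{-j}\Pi_{kj}\min\Big\{1,\frac{b(u)^2}u\Big\}\le\min\{C\sqrt{p_k},\,Bm_rp_k\}.$$

By (E.1) and (5), the expected distance-dependent cost of all exchanges and detours for the shell is also at most $CNB\phi_r$.

Summing over shells with (6), an epoch costs at most $CNB\Lambda+E^{pass}$ in expectation. Finally, $N\le C\sqrt{B\kappa}$, $B\le C(1+\ln\Gamma)$, and there are at most $C\ln(1/\epsilon)$ epochs. ∎

## Appendix F: Proof of Theorem 4

Write $\gamma_k=\gamma$. Here $\Gamma=1$ and $\kappa\ge K=D$.

*1) Unrestricted protocols:* For large $K$, at least half of the UEs are farther than $R/10$ from any given point. On $[R/20,R/10]$, the integrand of (1) is therefore at least

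$$\inf_{m>0}\Big[\frac{e_{\rm f}}m+\frac{\gamma r^{\alpha-1}}2\min\{\sqrt K,m\}\Big]\ge\frac cR\min\Big\{\sqrt KE^{cm},\sqrt{E^{fly}E^{cm}}\Big\}.$$

Since $E^{fly}\le KE^{cm}$, this and (4) show that $\Phi=\Theta(\sqrt{E^{fly}E^{cm}})$. Theorem 1 gives the last row.

*2) Parked protocols:* Their energy does not depend on $e_{\rm f}$. Raising $e_{\rm f}$ until $E^{fly}=KE^{cm}$ and applying the last row gives the lower bound. The method of [6] is $\epsilon$-accurate with $O((K+\sqrt{K\kappa})\ln(1/\epsilon))$ evaluations. Running it from the center of the grid gives the upper bound.

*3) Planned protocols:* Cut the sequence of exchanges into successive shortest *stretches* in which more than $K/2$ UEs make an evaluation. Suppose there are $M$ complete stretches.

Let $S_l$ be the set of UEs that make no evaluation in stretch $l$ before its last exchange. Let $S_{M+1}$ be the set of those that make none after stretch $M$. Each of these sets has at least $K/2$ members.

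Consider the word $[S_1]\cdots[S_{M+1}]$. By induction, for $l\le M$ the first letter of bracket $l$ cannot be matched before the last exchange of stretch $l$. The first letter of the last bracket then cannot be matched at all, so no run spells the word. Its weight is at most $6\beta(M+1)$. With $T$ and $Z$ as in Appendix C, Lemma 2 forces $M\ge T$.

Each stretch costs at least $K\bar e/2$ in computation and fixed exchange energy. To bound its remaining energy, let $\ell$ be the length that it flies, and let $s\ge R/\sqrt K$. The $s$-neighborhood of its path is covered by at most $1+\ell/s$ discs of radius $2s$. It thus contains at most $CK(s^2+\ell s)/R^2$ UEs.

For a small constant $c_1$, this number is at most $K/4$ whenever $s\le c_1R$ and $\ell\le c_1R^2/s$. Hence, for $R/\sqrt K\le s\le c_1R$, the remaining energy of the stretch is at least

$$\min\{c_1e_{\rm f}R^2/s,\ K\gamma s^\alpha/4\}.$$

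Take $s=c_1R\,(E^{fly}/(KE^{cm}))^{1/(\alpha+1)}$. This choice is admissible for large $K$ because $\alpha>1$, and it gives the lower bound in the third row. If the protocol is also parked, then $\ell=0$, and $s=c_1R$ gives the lower bound in the first row.

Nesterov's method [18] needs $O(\sqrt\kappa\ln(1/\epsilon))$ full gradients. Collecting each on a sweep with the first spacing $s$ attains the third row. Collecting each from the center attains the first row. ∎
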